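\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\smia}{s_{\rm MIA}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\ROC}{\mathrm{TPR@FPR}}
\newcommand{\dd}{\,\mathrm d}
\newtcolorbox{insight}[1]{colback=gray!5!white,colframe=gray!85!white,top=2pt,bottom=2pt,title=\textbf{Insight #1}}

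\title{One Run Estimates the Whole ROC Curve:\\ Optimal Rates for the Causal Evaluation of Membership Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack (MIA) on a large model is often evaluated on one training run, in which the evaluation points interfere with each other. For $n$ points, error stability $\alpha$ and training stability $\beta$, Even et al.\ bound the error of the estimated causal membership advantage by $O(\sqrt{t/n}+(\alpha+\beta)\sqrt{nt})$, with probability $1-O(e^{-t})$. We show that the factor $\sqrt n$ comes entirely from variation of the causal effect between runs, and we extend the guarantee from one mean to the whole ROC curve. Under training stability alone, the causal ROC curve of the run that was performed is estimated, uniformly over thresholds, with error
\[
O\big(\sqrt{t/n}+\rho\,(t+\log(1/\rho))\big),
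\]
where $\rho$ is the largest fraction of the \emph{observed} member scores in a window of width $\beta$. No density assumption is needed, and every term is minimax optimal, including the logarithm. We also give an explicit confidence band that adapts to each threshold, a Wasserstein bound nearly linear in $\beta$, a refinement of the original bound for the original estimand, and a zero-run extension. The main tool is a localized exponential inequality for stable algorithms that applies to discontinuous statistics.
\end{abstract}

\section{Introduction}

Membership inference attacks measure how much a model reveals about its training data \cite{shokri}. An attack gives each record a score and declares it a member if the score exceeds a threshold. Since a privacy failure may involve few records, attacks are compared through their ROC curves, and especially through their true positive rate (TPR) at a low false positive rate (FPR) \cite{carlini}.

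Independent samples of these scores cost one trained model each. A cheaper protocol inserts many records at random into a single training run \cite{steinke}. The scores are then dependent, since every inserted record affects the model that scores the others. Even, Berenfeld, Bleistein, Cebere, Josse and Bellet \cite{even} treat this protocol as a randomized trial with interference. Their main theorem shows that the difference in mean scores estimates the average treatment effect (ATE) of membership when training is stable.

That theorem leaves two questions open. It requires both stability parameters to be $o(n^{-1/2})$, so for a fixed level of stability the bound eventually worsens as evaluation points are added. Is the evaluation meaningful beyond this range? Moreover, the theorem concerns a mean. A thresholded score is discontinuous and does not inherit the stability of the score. How accurate is the empirical ROC curve?

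\textbf{Contributions.} We answer both questions by separating the causal effect in the run that was performed, which we call \emph{realized}, from its average over runs.
\begin{enumerate}
\item \textbf{A sharper bound for the advantage.} The realized ATE is estimated with error $O(\sqrt{t/n}+\beta t)$, without error stability (Theorem~\ref{thm:ate}). This gives a bound for the population ATE that contains the one in \cite{even} and can have a stability term smaller by a factor of order $\sqrt{n/t}$ (Corollary~\ref{cor:pop}).
\item \textbf{The whole ROC curve.} Our main result, Theorem~\ref{thm:roc}, is a Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for member scores, whose interference term can be read off the data. For scores with bounded density and $\beta=n^{-1/2}$, it gives the rate $n^{-1/2}\log n$. There the bound of \cite{even} does not vanish, and smoothing the optimal stability bounds for means \cite{nn1,nn2} gives $n^{-1/4}$. Theorems~\ref{thm:band} and~\ref{thm:w1} remain informative when member scores cluster.
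\item \textbf{Matching lower bounds.} No estimator improves on our rates for the realized ATE and the realized TPR curve. For the population ATE, no estimator avoids the term $(\alpha+\beta)\sqrt{nt}$ in the worst case (Theorem~\ref{thm:lower}).
\item \textbf{Zero-run evaluation.} The results extend to shifted non-members, with a better dependence on overlap (Theorem~\ref{thm:zero}).
\end{enumerate}

\section{Background}

Records lie in a standard Borel space $\cX$, datasets are finite multisets, and all maps are measurable. A training algorithm $\cA$ takes a dataset and a seed $\xi$, independent of the data, and returns a model $\theta$. An attack is a score $\smia(x,\theta)\in[0,1]$, for instance one minus a bounded loss. The letters $C,c$ denote positive numerical constants, and $t\ge1$ throughout.

\subsection{One-Run Evaluation}

Fix a base dataset $\cD$ and a target distribution $\cP_T$. Draw $X_1,\dots,X_n\sim\cP_T$ and $A_1,\dots,A_n\sim\mathrm{Bernoulli}(1/2)$, all independent. Let $S$ list the members $\{X_i:A_i=1\}$, and set
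\[
\theta(S)=\cA(\cD\cup S;\xi),\qquad Y_i=\smia(X_i,\theta(S)).
\]
The \emph{evidence} is $(X_i,A_i,Y_i)_{i\in[n]}$. The potential outcome $Y_i(a)$ is the score obtained by setting $A_i=a$ and leaving everything else unchanged. The population ATE is $\tau_\ATE=\E[Y_i(1)-Y_i(0)]$.

Let $n_a=\#\{i:A_i=a\}$, and let $\hat\mu_a$ be the empirical distribution of the scores with $A_i=a$. The usual estimator $\hat\tau_\ATE$ is the mean of $\hat\mu_1$ minus the mean of $\hat\mu_0$. We set it to zero if a group is empty.

\subsection{Stability and the Existing Guarantee}

Write $g(R,x)=\smia(x,\theta(R\cup\{x\}))$ for the score of $x$ when it is trained on together with $R$.

\begin{definition}[Stability \cite{be,even}]\label{def:stab}
The algorithm is \emph{$\beta$-uniform training stable} if $|g(R,x)-g(R',x)|\le\beta$ for every seed, every $x$ and all adjacent $R,R'$. It is \emph{$\alpha$-error stable} if $\E_{\xi,\,X\sim\cP_T}[\smia(X,\theta(R))]$ differs by at most $\alpha$ between adjacent datasets.
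\end{definition}

By default, adjacent datasets differ by replacing one point. Under \emph{full adjacency} they may also differ by adding or removing one point, which is the convention in the proofs of \cite{even}. The main theorem of \cite{even} states that, under both conditions and with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:even}
|\hat\tau_\ATE-\tau_\ATE|\le C\big(\sqrt{t/n}+(\alpha+\beta)\sqrt{nt}\big).
\end{equation}
We read \eqref{eq:even} as a statement about deterministic algorithms, because stability does not control variation due to the seed. If training points score $1$ and all other points score a common fair bit $\xi$, then $\alpha=\beta=0$ for nonatomic $\cP_T$, yet $\hat\tau_\ATE=1-\xi$ and $\tau_\ATE=1/2$. Our results on realized metrics cover randomized algorithms.

\section{Causal Metrics of a Realized Run}

Hold the members $S$ and the seed fixed. Draw a fresh record $X\sim\cP_T$ and an independent uniform index $I\in[n_1]$. The treatment puts $X$ in the place of the $I$th member and retrains the model. Let $S^{-i}$ denote $S$ without its $i$th entry, with $S^{-I}=\emptyset$ if $n_1=0$.

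\begin{definition}[Realized metrics]
The realized potential outcomes are
\[
Y^\star(1)=g(S^{-I},X),\qquad Y^\star(0)=\smia(X,\theta(S)).
\]
Let $\mu_a$ be the law of $Y^\star(a)$ given $(S,\xi)$. Define
\begin{gather*}
\tau^\star_\ATE=\int y\dd\mu_1-\int y\dd\mu_0,\qquad
\tau^\star_\TPR(u)=\mu_1((u,\infty)),\qquad \tau^\star_\FPR(u)=\mu_0((u,\infty)),\\
\tau^\star_\AUC=\iint\big(\one\{y>y'\}+\tfrac12\one\{y=y'\}\big)\,\mu_1(\mathrm dy)\mu_0(\mathrm dy'),\\
\tau^\star_\ROC(q)=\sup\{\tau^\star_\TPR(u):\tau^\star_\FPR(u)\le q\},
\end{gather*}
where $\sup\emptyset=0$. The corresponding estimators $\hat\tau$ replace $\mu_a$ by $\hat\mu_a$.
\end{definition}

These are the estimators already used in practice. Their targets answer the question of a person whose record might have entered this particular training run. The law $\mu_1$ is counterfactual: it involves a different model for each value of $(I,X)$, and none of these models is trained. Averaging over runs recovers the population laws.

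\begin{proposition}\label{prop:link}
For every algorithm, $a\in\{0,1\}$ and $\phi:[0,1]\to[0,1]$,
\[
|\E\phi(Y^\star(a))-\E\phi(Y_i(a))|\le\frac1{2\sqrt n}.
\]
In particular, $|\E\tau^\star_\ATE-\tau_\ATE|\le n^{-1/2}$.
\end{proposition}

\begin{insight}{1}
The error of a one-run evaluation has two parts: estimation of the realized metric, and variation of that metric between runs. More evaluation points can reduce the first part while increasing the second.
\end{insight}

\section{Estimating Every Metric in One Run}\label{sec:one}

In this section $\cA$ is $\beta$-uniform training stable, with $\beta\in[0,1]$. Except for Corollary~\ref{cor:pop}, the statements hold conditionally on any seed and any assignment with $n_0,n_1\ge1$. Proofs are in Appendices~\ref{app:lemma} and~\ref{app:one}.

\subsection{The Membership Advantage}

\begin{theorem}\label{thm:ate}
With probability at least $1-6e^{-t}$,
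\[
|\hat\tau_\ATE-\tau^\star_\ATE|\le\sqrt{\frac t{2n_1}}+\sqrt{\frac t{2n_0}}+10\beta t.
\]
\end{theorem}

The sampling terms are those of Hoeffding's inequality for independent scores, and consistency needs only $\beta\to0$. Once the estimand has been chosen, the order of this bound also follows from the moment inequality of \cite{nn1}. Our proof is a first application of the lemma that we develop for ROC curves.

\begin{corollary}[Population ATE]\label{cor:pop}
Suppose that $|\tau^\star_\ATE-G(S)|\le\beta$ for a deterministic function $G$ that changes by at most $\kappa$ under full adjacency. Then, with probability at least $1-10e^{-t}$,
\[
|\hat\tau_\ATE-\tau_\ATE|\le C\sqrt{t/n}+12\beta t+\kappa\sqrt{nt/2}.
\]
Under the hypotheses of \eqref{eq:even}, one may take $\kappa=\alpha+\beta$.
\end{corollary}

Since $\beta t\le\beta\sqrt{nt}$ in the nontrivial range $t\le n$, this implies \eqref{eq:even}. It is stronger when other records move the two potential outcomes together. For example, let $\cP_T$ be nonatomic and let the score be $v(x,\theta)+b(x)\one\{x\text{ was trained on}\}$, where replacing a training point changes $v(x,\theta)$ by at most $\beta$ for all $x$. Then $G=\E b(X)$ gives $\kappa=0$, however large the memorization $b$ is.

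\subsection{The ROC Curve}

One training point can move a member's score across a threshold only if that score is within $\beta$ of the threshold. This suggests the following quantity.

\begin{definition}[Crowding]
The crowding of a law $\nu$ on $\mathbb R$ is its concentration function at scale $\beta$, namely $\rho(\nu)=\sup_u\nu((u,u+\beta])$.
\end{definition}

\begin{theorem}[Main result]\label{thm:roc}
Let $\rho=\min\{\rho(\hat\mu_1),\rho(\mu_1)\}$. With probability at least $1-Ce^{-t}$,
\begin{align*}
\sup_u|\hat\tau_\TPR(u)-\tau^\star_\TPR(u)|&\le\varepsilon_1:=C\Big(\sqrt{\frac t{n_1}}+\rho\Big(t+\log\frac1\rho\Big)\Big),\\
\sup_u|\hat\tau_\FPR(u)-\tau^\star_\FPR(u)|&\le\varepsilon_0:=\sqrt{\frac t{2n_0}},
\end{align*}
where $0\log(1/0)=0$. On the same event, $|\hat\tau_\AUC-\tau^\star_\AUC|\le\varepsilon_0+\varepsilon_1$, and for all $q$,
\[
\hat\tau_\ROC(q-\varepsilon_0)-\varepsilon_1\le\tau^\star_\ROC(q)\le\hat\tau_\ROC(q+\varepsilon_0)+\varepsilon_1.
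\]
\end{theorem}

The bound increases with $\rho$, so either crowding can be used. An evaluator who knows $\beta$ computes $\rho(\hat\mu_1)$ by sorting the member scores. No regularity is assumed of the score distribution, in this run or in any other.

For comparison, suppose that $\mu_1$ has density at most $L$, so that $\rho\le L\beta$. The standard approach replaces the threshold by a ramp of width $h$. With the optimal bound for means \cite{nn1}, this gives an interference term $Lh+\beta t/h$, which is at best of order $\sqrt{L\beta t}$, for a single threshold. Theorem~\ref{thm:roc} is linear in $L\beta$ up to a necessary logarithm, and covers all thresholds. For fixed $L$ and $t$, the multi-run rate $n^{-1/2}$ is attained as soon as $\beta=O(1/(\sqrt n\log n))$.

\subsection{Clustered Scores}

A nearly interpolating model puts many member scores close to $1$, so its crowding can be large. Only thresholds near the cluster are affected. Define the local crowding
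\[
\hat\rho(u)=\sup_{k=1,2,\dots}\frac1k\,\hat\mu_1([u-k\beta,u+k\beta]).
\]
A cluster at distance $d$ from $u$ contributes at most $\beta/d$ to $\hat\rho(u)$.

\begin{theorem}[An explicit confidence band]\label{thm:band}
Let $\beta>0$ and $t'=t+\log(60n_1/\beta)$. With probability at least $1-e^{-t}$, for all $u\in[0,1]$,
\[
|\hat\tau_\TPR(u)-\tau^\star_\TPR(u)|\le
6\sqrt{\frac{\hat\tau_\TPR(u)(1-\hat\tau_\TPR(u))\,t'}{n_1}}+\frac{16t'}{n_1}+84\,\hat\rho(u)\,t'.
\]
\end{theorem}

The band is computable from $\beta$ and the evidence, and the threshold may be chosen after seeing the data. Its sampling term shrinks when the TPR is small, as is typical at low FPR. Integrating over thresholds removes crowding altogether.

\begin{theorem}[Wasserstein distance]\label{thm:w1}
Let $\beta>0$ and $\ell=\log(e/\beta)$. With probability at least $1-2e^{-t}$,
\[
W_1(\hat\mu_1,\mu_1)=\int_0^1|\hat\tau_\TPR(u)-\tau^\star_\TPR(u)|\dd u\le C\Big(\sqrt{\frac t{n_1}}+\beta\ell\,(t+\log\ell)\Big).
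\]
\end{theorem}

Thus training stability alone suffices to estimate the entire law of $Y^\star(1)$ as accurately as its mean, up to logarithms of $1/\beta$.

\textbf{Proof idea.} Chernoff's method tilts each observation by a density, and uses the fact that the product of the densities has mean one. Here the densities depend on the whole sample. Following an idea of Nguyen-Cung and Nguyen \cite{nn1}, we view the mean of their product as the expected number of fixed points of a random map. Their argument bounds a second factorial moment on the Boolean cube, using a worst-case sensitivity that a threshold does not have. We count only fixed points that carry a local certificate, and show that two such points cannot coexist. The probability of the certificate is controlled by the crowding at that fixed point alone.

\begin{insight}{2}
The cost of interference at a threshold is governed by the fraction of member scores near it. The evaluator observes this fraction.
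\end{insight}

\section{Limits of One-Run Evaluation}

An estimator is now any function of the evidence. We take $\cX=[0,1)\times\{0,1,2,\dots\}$. An \emph{instance} consists of a target distribution, a deterministic algorithm and a score. Stability in this section holds under full adjacency.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\alpha\in[0,1]$ and $0<\beta\le r\le1$. For each item below and every estimator $\tilde\tau$, there is an $\alpha$-error stable and $\beta$-uniform training stable instance on which the stated event has probability at least $ce^{-t}$.
\begin{enumerate}
\item[(a)] $|\tilde\tau-\tau^\star_\ATE|\ge c\min\{1,\sqrt{t/n}+\beta t\}$.
\item[(b)] $\sup_u|\tilde\tau(u)-\tau^\star_\TPR(u)|\ge c\min\{1,\sqrt{t/n}+r(t+\log(1/r))\}$. In this instance $\mu_1$ always has density at most $4r/\beta$, so $\rho\le4r$.
\item[(c)] $|\tilde\tau-\tau_\ATE|\ge c\min\{1,\sqrt{t/n}+(\alpha+\beta)\sqrt{nt}\}$.
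\end{enumerate}
\end{theorem}

Items (a) and (b) match Theorems~\ref{thm:ate} and~\ref{thm:roc}. Item (c) shows that \eqref{eq:even} is optimal for the population ATE as a function of $(\alpha,\beta)$. Any improvement must therefore use a finer parameter, as in Corollary~\ref{cor:pop}, or a different target. The proof is in Appendix~\ref{app:lower}.

\begin{insight}{3}
When $n^{-1/2}\ll\beta\ll1$, one run determines its own causal effect accurately, although in the worst case no estimator recovers the average effect over runs.
\end{insight}

\section{Extension to Zero-Run}

Suppose now that the model is trained on $\cD\cup S$, where $S$ consists of $n_1$ independent draws from $\cP_T$. The $n_0$ non-members are independent draws from another law $\cP_0$, with $w=\mathrm d\cP_T/\mathrm d\cP_0$. The two samples are independent of each other and of the seed. Let $\hat w:\cX\to[0,B]$ be fitted on independent data, on which we condition, and suppose that $\Delta=\E_{\cP_0}|\hat w-w|\le1$. Define
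\[
\hat\tau^{\rm IPW}_\FPR(u)=\frac1{n_0}\sum_{A_i=0}\hat w(X_i)\one\{Y_i>u\},\qquad
\hat\tau^{\rm IPW}_\ATE=\frac1{n_1}\sum_{A_i=1}Y_i-\frac1{n_0}\sum_{A_i=0}\hat w(X_i)Y_i.
\]

\begin{theorem}\label{thm:zero}
If $\cA$ is $\beta$-uniform training stable, the TPR bounds of Theorems~\ref{thm:roc}, \ref{thm:band} and~\ref{thm:w1} hold unchanged. Moreover, with probability at least $1-5e^{-t}$,
\begin{align*}
\sup_u|\hat\tau^{\rm IPW}_\FPR(u)-\tau^\star_\FPR(u)|&\le\varepsilon_0':=\Delta+C\big(\sqrt{Bt/n_0}+Bt/n_0\big),\\
|\hat\tau^{\rm IPW}_\ATE-\tau^\star_\ATE|&\le\varepsilon_0'+\sqrt{t/(2n_1)}+10\beta t.
\end{align*}
\end{theorem}

For balanced groups and an estimated propensity score $\hat\pi\le1-\eta$, the estimator of \cite{even} has $\hat w=\hat\pi/(1-\hat\pi)$ and $B=1/\eta$. Their sampling term $\eta^{-1}\sqrt{t/n}$ becomes $\sqrt{t/(\eta n)}+t/(\eta n)$. This last gain comes from a standard variance argument (Appendix~\ref{app:zero}).

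\section{Related Work}

\textbf{Evaluation with one or zero runs.} The causal framework, the estimators and uniform training stability are taken from \cite{even}. One-run audits \cite{steinke,keinan} and zero-run audits \cite{cebere,yang} aim at bounds on privacy parameters or at correcting distribution shift. We study two-sided estimation of the counterfactual score distributions under interference.

\textbf{Stability bounds for means.} The factor $\sqrt n$ in the generalization bound of \cite{be} was reduced to logarithms in \cite{fv,bkz}. Nguyen-Cung and Nguyen removed the last logarithm \cite{nn1} and treated Hilbert-valued statistics \cite{nn2}. Applied to distribution functions in $L^2$, the latter result sees a sensitivity of $\sqrt\beta$. Matching lower bounds for the generalization gap appear in \cite{dewa,nn2}. Our lower bound shares with \cite{dewa} the use of a ramp driven by an extreme feature. It applies to all estimators and identifies the extra logarithm for curves.

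\textbf{Leave-one-out residuals.} The distribution of leave-one-out residuals governs the conditional coverage of prediction intervals. It has been studied under average notions of stability \cite{sl,als,lb} and under uniform stability \cite{px}. These works handle thresholds through regularity of the residual distribution or by widening the intervals. To our knowledge, neither the rate in Theorem~\ref{thm:roc} nor its data-dependent form appears in this literature.

\textbf{Conditional causal effects.} Effects defined at the realized assignment of the other units appear in S\"avje, Aronow and Hudgens \cite{sah}. Lesci et al.\ \cite{lesci} estimate the memorization of a particular trained model by difference-in-differences. Our realized metrics follow the same principle, with a fresh record as the treated unit.

\section{Conclusion}

Under training stability, a single run estimates its own causal ROC curve, with an error that the evaluator can bound from the observed scores. The rates for the advantage and the TPR curve are minimax optimal, and the factor $\sqrt n$ in the earlier guarantee is the unavoidable cost of averaging over runs that were not performed.

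We do not know whether the logarithms in Theorem~\ref{thm:w1} are necessary, and we have not optimized constants. Our bands also require an upper bound on $\beta$, which may be hard to certify for large neural networks.

\appendix

\section{A Localized Exponential Inequality}\label{app:lemma}

Let $S=(X_1,\dots,X_m)\sim P^m$. Write $s=(x_1,\dots,x_m)$ for a point of $\cX^m$ and $d_H$ for Hamming distance. Consider functions $f_i:\cX^m\times\cX\to[0,1]$, $i\in[m]$. An \emph{envelope} is a family $\omega_i(s,x,k)\in[0,1]$, nondecreasing in the integer $k\ge1$, such that
\[
|f_i(s,x)-f_i(s',x)|\le\omega_i(s,x,k)\qquad\text{whenever }d_H(s,s')\le k.
\]
Define the empirical and population sensitivities at $s$ by
\[
\hat\Lambda(s)=\sup_{k\ge1}\frac1{km}\sum_i\omega_i(s,x_i,k),\qquad
\Lambda(s)=\sup_{k\ge1}\frac1{km}\sum_i\int\omega_i(s,x,k)\,P(\mathrm dx).
\]
For $\lambda\in\mathbb R$, put
\[
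w_i(s,x)=\frac{e^{\lambda f_i(s,x)}}{\int e^{\lambda f_i(s,\cdot)}\dd P},\qquad M_\lambda(s)=\prod_iw_i(s,x_i).
\]

\begin{lemma}\label{lem:main}
Let $\cE_\lambda$ be either of the following sets:
\begin{enumerate}
\item[(a)] $\{s:10m|\lambda|\hat\Lambda(s)\le1\}$;
\item[(b)] $\{s:50m|\lambda|\Lambda(s)\le1\}$, provided $|\lambda|\le1$.
\end{enumerate}
Then $\E[M_\lambda(S)\one\{S\in\cE_\lambda\}]\le2$.
\end{lemma}

\begin{proof}
We use the Poisson representation of sampling from a density \cite{mtm,leg}. Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes on $\cX\times(0,\infty)$ with intensity $P\otimes\mathrm{Lebesgue}$. A \emph{candidate} is a choice of one point $(x_i,T_i)$ from each $\Pi_i$, and we write $s=(x_i)_i$. Relative to this candidate, the \emph{margin} of another point $(x,T)\in\Pi_i$ is
\[
\log\frac T{w_i(s,x)}-\log\frac{T_i}{w_i(s,x_i)}.
\]
The candidate is a \emph{fixed point} if all these margins are positive. Define the tolerance
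\[
d_i(s,x,k)=\begin{cases}\omega_i(s,x_i,k)&\text{in case (a)},\\ \omega_i(s,x,k)&\text{in case (b)}.\end{cases}
\]
An index $i$ is \emph{$k$-fragile} if some other point $(x,T)\in\Pi_i$ has margin at most $|\lambda|d_i(s,x,k)$. A fixed point is \emph{certified} if, for every $j\ge1$, fewer than $j$ indices are $2j$-fragile.

\emph{Step 1: there is at most one certified fixed point.} Suppose that $(x_i,T_i)_i$ and $(x_i',T_i')_i$ are certified and differ at exactly $k\ge1$ indices. Then $d_H(s,s')\le k$. At an index $i$ where they differ, add the margin of $(x_i',T_i')$ relative to the first candidate and the margin of $(x_i,T_i)$ relative to the second. The times and normalizing constants cancel, leaving
\[
\lambda[f_i(s,x_i)-f_i(s',x_i)]+\lambda[f_i(s',x_i')-f_i(s,x_i')].
\]
Each bracket can be bounded by the envelope at $s$ or by the envelope at $s'$. In both cases (a) and (b), the sum is therefore at most
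\[
|\lambda|d_i(s,x_i',k)+|\lambda|d_i(s',x_i,k).
\]
Hence $i$ is $k$-fragile for at least one of the two candidates. One of them has at least $j=\lceil k/2\rceil$ such indices. These indices are also $2j$-fragile, which contradicts certification.

\emph{Step 2: the expected number of certified fixed points.} The Mecke equation \cite[Theorem~4.1]{lp} states that, for a Poisson process $\Pi$ of $\sigma$-finite intensity $\nu$ and $F\ge0$,
\[
\E\sum_{z\in\Pi}F(z,\Pi-\delta_z)=\int\E F(z,\Pi)\,\nu(\mathrm dz).
\]
Apply it to each $\Pi_i$. We then integrate over candidates with respect to $P^m(\mathrm ds)\prod_i\mathrm dT_i$, while the other points form independent Poisson processes.

Substitute $E_i=T_i/w_i(s,x_i)$, which produces the Jacobian $M_\lambda(s)$. The region of nonpositive margin is $\{(x,T):T\le E_iw_i(s,x)\}$. It has intensity $E_i$, so it is empty with probability $e^{-E_i}$. The disjoint region where the margin lies in $(0,|\lambda|d_i(s,x,k)]$ has intensity $E_iq_{i,k}$, where
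\[
q_{i,k}=\int w_i(s,x)\big(e^{|\lambda|d_i(s,x,k)}-1\big)P(\mathrm dx).
\]
Step 1 now gives
\begin{equation}\label{eq:count}
1\ge\E[\#\text{ certified fixed points}]=\int M_\lambda(s)\,\pi(s)\,P^m(\mathrm ds).
\end{equation}
Here $\pi(s)$ is the probability of certification when the $E_i$ are independent standard exponentials and the other points are Poisson on the regions of positive margin. In this experiment the indices are independent, and $i$ is $k$-fragile with probability
\[
p_{i,k}=\int_0^\infty e^{-y}(1-e^{-yq_{i,k}})\dd y=\frac{q_{i,k}}{1+q_{i,k}}.
\]

\emph{Step 3: certification is likely on $\cE_\lambda$.} In case (a),
\[
p_{i,k}=1-e^{-|\lambda|\omega_i(s,x_i,k)}\le|\lambda|\omega_i(s,x_i,k).
\]
In case (b), use $w_i\le e$, the bound $e^y-1\le(e-1)y$ on $[0,1]$, and $e(e-1)<5$. They give $p_{i,k}\le5|\lambda|\int\omega_i(s,x,k)P(\mathrm dx)$. In both cases, $\sum_ip_{i,k}\le k/10$ for $s\in\cE_\lambda$.

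By independence and a union bound over $j$-subsets, at least $j$ indices are $2j$-fragile with probability at most $(j/5)^j/j!$. Since $j^j/j!\le e^{j-1}$,
\[
1-\pi(s)\le\sum_{j\ge1}\frac{e^{j-1}}{5^j}=\frac1{5-e}<\frac12.
\]
Inserting this in \eqref{eq:count} proves the lemma.
\end{proof}

Put $\hat f=\frac1m\sum_if_i(S,X_i)$ and $\bar f=\frac1m\sum_i\int f_i(S,x)P(\mathrm dx)$.

\begin{corollary}\label{cor:tail}
Let $\lambda>0$ and let $\cE_\lambda$ be as in Lemma~\ref{lem:main}. Take $V=1/8$ or, if $\lambda\le1$, take $V=\bar f(1-\bar f)$. Then, for all $y>0$,
\begin{gather}
\E\big[e^{m\lambda|\hat f-\bar f|-m\lambda^2V}\one\{S\in\cE_\lambda\}\big]\le4,\label{eq:mgf}\\
\P\Big(S\in\cE_\lambda,\ |\hat f-\bar f|>\lambda V+\frac y{m\lambda}\Big)\le4e^{-y}.\label{eq:tail}
\end{gather}
\end{corollary}

\begin{proof}
Convexity of the exponential and concavity of the logarithm give
\[
\frac1m\sum_i\log\int e^{\pm\lambda f_i(S,\cdot)}\dd P\le\log\big(1+\bar f(e^{\pm\lambda}-1)\big)\le\pm\lambda\bar f+\lambda^2V.
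\]
The last step bounds a Bernoulli moment generating function. It uses Hoeffding's lemma for the first choice of $V$, and $e^z\le1+z+z^2$ on $[-1,1]$ for the second. So the exponential in \eqref{eq:mgf} is at most $M_\lambda(S)+M_{-\lambda}(S)$. Apply Lemma~\ref{lem:main}, then Markov's inequality.
\end{proof}

\section{Proofs in the One-Run Setting}\label{app:one}

Outside Section~\ref{app:pop}, we condition on the assignment and the seed, set $m=n_1$ and $P=\cP_T$, and relabel the members as $S=(X_1,\dots,X_m)\sim P^m$. Write $g_i(s,x)=g(s^{-i},x)$. The member scores are $g_i(S,X_i)$, and $\mu_1$ is the law of $g_I(S,X)$ given $S$. Stability gives
\begin{equation}\label{eq:lip}
|g_i(s,x)-g_i(s',x)|\le\beta\,d_H(s,s').
\end{equation}
Let $F_s$ be the distribution function of $g_I(s,X)$, and let $Q_p(s)=\inf\{y:F_s(y)\ge p\}$ for $0<p<1$. Using the same $(I,X)$ for $s$ and $s'$ in \eqref{eq:lip} shows that
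\begin{equation}\label{eq:quant}
|Q_p(s)-Q_p(s')|\le\beta\,d_H(s,s').
\end{equation}
We abbreviate $D(u)=\hat\tau_\TPR(u)-\tau^\star_\TPR(u)$. Given $S$, the non-member scores are i.i.d.\ with law $\mu_0$.

\subsection{Proof of Theorem~\ref{thm:ate}}

Take $f_i=g_i$ with the envelope $\min\{1,k\beta\}$, so that $\hat\Lambda\le\beta$. Let $\lambda=\min\{\sqrt{8t/m},1/(10m\beta)\}$, with $1/0=\infty$. The set $\cE_\lambda$ in case (a) is all of $\cX^m$. By \eqref{eq:tail}, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:mean}
\Big|\int y\dd\hat\mu_1-\int y\dd\mu_1\Big|\le\frac\lambda8+\frac t{m\lambda}\le\sqrt{\frac t{2m}}+10\beta t.
\end{equation}
By Hoeffding's inequality, the error of the non-member mean is at most $\sqrt{t/(2n_0)}$ with probability at least $1-2e^{-t}$.\qed

\subsection{Proofs of Proposition~\ref{prop:link} and Corollary~\ref{cor:pop}}\label{app:pop}

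Let $h_a(k)=\E[\phi(Y^\star(a))\mid n_1=k]\in[0,1]$ and $N\sim\mathrm{Bin}(n-1,1/2)$. The definitions give $\E\phi(Y_i(a))=\E h_a(N+a)$. The laws of $N+1$ and $N$ have densities $2k/n$ and $2(n-k)/n$ with respect to the law of $n_1$. Each is therefore at total variation distance $\frac12\E|2n_1/n-1|\le1/(2\sqrt n)$ from it. This proves the proposition.

For the corollary, assume $t\le n/8$, since otherwise the bound is trivial. Then $\min\{n_0,n_1\}\ge n/4$ with probability at least $1-2e^{-t}$. McDiarmid's inequality for the independent pairs $(X_i,A_i)$ gives $|G(S)-\E G(S)|\le\kappa\sqrt{nt/2}$ with probability at least $1-2e^{-t}$. On that event, the proposition gives
\[
|\tau^\star_\ATE-\tau_\ATE|\le\kappa\sqrt{nt/2}+2\beta+n^{-1/2}.
\]
Adding the bound of Theorem~\ref{thm:ate} proves the inequality.

Under the hypotheses of \eqref{eq:even}, take $G=\tau^\star_\ATE$. The mean of $\mu_0$ changes by at most $\alpha$ between adjacent datasets. The mean of $\mu_1$ is the average of the terms $\E_Xg(S^{-i},X)$. A replacement changes each term by at most $\beta$. An addition to a nonempty $S$ changes each existing term by at most $\beta$, and creates the term $\E_Xg(S,X)$, which is within $\beta$ of every old term. An addition to the empty set leaves $\mu_1$ unchanged. Hence $\kappa=\alpha+\beta$ is admissible.\qed

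\subsection{Proof of Theorem~\ref{thm:roc}}

The DKW inequality \cite{massart} states that the empirical distribution function of $N$ i.i.d.\ variables has uniform error at most $\sqrt{t/(2N)}$ with probability at least $1-2e^{-t}$. This gives the FPR bound. It also gives the TPR bound if $\beta=0$, because the member scores are then i.i.d.\ with law $\mu_1$.

Assume $\beta>0$, and put $\Psi_t(r)=r(t+\log(1/r))$. We first show that, for every fixed $r\in(0,1]$ and $t\ge1$,
\begin{equation}\label{eq:fixed}
\P\Big(\rho\le r,\ \sup_u|D(u)|>C\big(\sqrt{t/m}+\Psi_t(r)\big)\Big)\le13e^{-t}.
\end{equation}
We may assume $t\le m$. We may also assume $r\ge1/m$, because $\Psi_t(1/m)\le2\sqrt{t/m}$.

\emph{Step 1: one quantile interval.} Set $\psi_0=0$, $\psi_1=1$, and for $0<p<1$,
\[
\psi_p(s,y)=\one\{y<Q_p(s)\}+\gamma_p(s)\one\{y=Q_p(s)\}.
\]
Here $\gamma_p(s)\in[0,1]$ is chosen so that $\int\psi_p(s,y)\dd F_s(y)=p$, and is zero if $Q_p(s)$ is not an atom. The functions $\psi_p$ are nondecreasing in $p$. Let
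\[
Z(p)=\int\psi_p(S,y)\,\hat\mu_1(\mathrm dy)-p.
\]
Fix $p'<p$ and take $f_i(s,x)=(\psi_p-\psi_{p'})(s,g_i(s,x))\in[0,1]$. Then $\bar f=p-p'$ and $\hat f-\bar f=Z(p)-Z(p')$.

Suppose that $|g_i(s,x)-Q_p(s)|>2k\beta$ and $d_H(s,s')\le k$. By \eqref{eq:lip} and \eqref{eq:quant}, the difference $g_i-Q_p$ has the same strict sign at $s$ and at $s'$. So an envelope is the indicator that $g_i(s,x)$ is within $2k\beta$ of $Q_p(s)$ or $Q_{p'}(s)$, omitting the levels $0$ and $1$. These two closed intervals are covered by $2(4k+1)\le10k$ half-open windows of width $\beta$. Hence
\[
\hat\Lambda(S)\le10\rho(\hat\mu_1),\qquad\Lambda(S)\le10\rho(\mu_1).
\]
For $y>0$, choose $\lambda=\min\{\sqrt{y/(m(p-p'))},\,1/(500mr)\}\le1$. If $\rho\le r$, then $S$ lies in at least one of the two sets of Lemma~\ref{lem:main}. Applying \eqref{eq:tail} to both, with $V\le p-p'$, gives
\begin{equation}\label{eq:link}
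\P\Big(\rho\le r,\ |Z(p)-Z(p')|>2\sqrt{(p-p')y/m}+500ry\Big)\le8e^{-y}.
\end{equation}

\emph{Step 2: chaining.} For $l\ge0$, let $N_l=2^{2^l}$ and consider the nested grids $\mathcal G_l=\{j/N_l:0\le j<N_l\}$. Let $l_0$ be the least $l\ge0$ with $2^l\ge t$. Let $l_1$ be the least $l\ge l_0$ with $N_l\ge1/r$. Then
\[
2^{l_0}\le2t,\qquad2^{l_1}\le2\max\{t,\log_2(1/r)\}.
\]
Link each point of $\mathcal G_{l_0}$ to $0$. For $l_0<l\le l_1$, link each point of $\mathcal G_l$ to its rounding down in $\mathcal G_{l-1}$. Apply \eqref{eq:link} with $y=2^{l+1}$ to the at most $N_l\le e^{2^l}$ nontrivial links of level $l$. The total failure probability is at most $8\sum_{l\ge l_0}e^{-2^l}\le13e^{-t}$. Outside the failure events, if $\rho\le r$, summing along links gives
\begin{align*}
\max_{p\in\mathcal G_{l_1}}|Z(p)|
&\le4\sqrt{\frac tm}+\sum_{l\ge1}2\sqrt{\frac{2^{l+1}}{mN_{l-1}}}+2000\,r\,2^{l_1}\\
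&\le C\big(\sqrt{t/m}+\Psi_t(r)\big).
\end{align*}
Also $Z(1)=0$. Given $u$, put $N=N_{l_1}$ and $j=\min\{\lfloor NF_S(u)\rfloor,N-1\}$. By the definition of quantiles,
\[
\psi_{j/N}(S,\cdot)\le\one_{(-\infty,u]}\le\psi_{(j+1)/N}(S,\cdot).
\]
Therefore $|D(u)|\le\max_{p\in\mathcal G_{l_1}}|Z(p)|+1/N$. Since $1/N\le r$, this proves \eqref{eq:fixed}.

\emph{Step 3: adapting to $\rho$.} Let $r_j=2^{-j}$, and let $J$ be the least $j\ge0$ with $\Psi_t(r_j)\le\sqrt{t/m}$. For $0\le j\le J$, apply \eqref{eq:fixed} with $r_j$ and $t_j=t+\min\{j,J-j\}$. The failure probabilities sum to at most $42e^{-t}$. We work outside these events.

If $\rho\le r_J$, the bound for $j=J$ suffices. Otherwise $r_{j+1}<\rho\le r_j$ for some $j<J$. With $d=J-1-j$, minimality of $J$ gives
\[
m^{-1/2}\le\Psi_t(r_{J-1})\le(d+1)2^{-d}\Psi_t(r_j).
\]
Thus $\sqrt{(J-j)/m}\le(d+1)^{3/2}2^{-d}\Psi_t(r_j)\le2\Psi_t(r_j)$. Moreover, $t_j\le t+j$ gives $\Psi_{t_j}(r_j)\le3\Psi_t(r_j)$, and we have $\Psi_t(r_j)\le2\Psi_t(\rho)$. Consequently,
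\[
\sqrt{t_j/m}+\Psi_{t_j}(r_j)\le\sqrt{t/m}+10\Psi_t(\rho),
\]
which proves the TPR bound.

\emph{Step 4: the other metrics.} A uniform bound on distribution functions also bounds their left limits. Replacing $\mu_1$ by $\hat\mu_1$, and then $\mu_0$ by $\hat\mu_0$, therefore changes the AUC by at most $\varepsilon_1+\varepsilon_0$. Finally,
\[
\{u:\hat\tau_\FPR(u)\le q-\varepsilon_0\}\subset\{u:\tau^\star_\FPR(u)\le q\}\subset\{u:\hat\tau_\FPR(u)\le q+\varepsilon_0\},
\]
which gives the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:band}}

Consider the thresholds $v=j\beta$ for $0\le j\le\lceil1/\beta\rceil$, and the parameters $\lambda=2^{-l}$ for $0\le l\le\lceil\log_2(10m)\rceil$. There are at most $3/\beta$ thresholds and $5m$ parameters. The functions $f_i=\one\{g_i>v\}$ have the envelope $\one\{|g_i(s,x)-v|\le k\beta\}$, for which $\hat\Lambda(S)=\hat\rho(v)$.

Write $V(v)=\tau^\star_\TPR(v)(1-\tau^\star_\TPR(v))$, and let $\hat V(v)$ be its empirical version. By \eqref{eq:tail} and a union bound, with probability at least $1-e^{-t}$,
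\[
|D(v)|\le\lambda V(v)+\frac{t'}{m\lambda}
\]
for all these pairs $(v,\lambda)$ that satisfy $10m\lambda\hat\rho(v)\le1$. The number
\[
\lambda^*=\min\Big\{1,\ \frac1{10m\hat\rho(v)},\ \sqrt{\frac{t'}{mV(v)}}\Big\}
\]
is at least $1/(10m)$, so one of our parameters lies in $(\lambda^*/2,\lambda^*]$. It yields
\[
|D(v)|\le3\sqrt{V(v)t'/m}+2t'/m+20\hat\rho(v)t'.
\]
Now use $V(v)\le\hat V(v)+|D(v)|$ and $3\sqrt{|D(v)|t'/m}\le|D(v)|/2+9t'/(2m)$ to obtain
\[
|D(v)|\le6\sqrt{\hat V(v)t'/m}+13t'/m+40\hat\rho(v)t'.
\]

Any $u\in[0,1]$ lies between two consecutive thresholds. For either of them, say $v$,
\[
|\hat\tau_\TPR(v)-\hat\tau_\TPR(u)|\le\hat\rho(u),\qquad\hat V(v)\le\hat V(u)+\hat\rho(u),\qquad\hat\rho(v)\le2\hat\rho(u).
\]
Since $\tau^\star_\TPR$ is monotone, $|D(u)|$ is at most $\hat\rho(u)$ plus the larger of the two values $|D(v)|$. The claim follows from $6\sqrt{\hat\rho(u)t'/m}\le3\hat\rho(u)+3t'/m$ and $t'\ge1$.\qed

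\subsection{Proof of Theorem~\ref{thm:w1}}

We may assume $t\le m$. Put
\[
K(v)=\min\{1,\beta/|v|\},\qquad H(u)=\int K(u-y)\,\mu_1(\mathrm dy).
\]
Then $\beta\le H\le1$ on $[0,1]$, and $\int_0^1H\le\int_{-1}^1K=2\beta\ell$.

Let $u(s)$ be either a constant or $Q_p(s)+v$ for fixed $p,v$. By \eqref{eq:lip} and \eqref{eq:quant}, the functions $f_i(s,x)=\one\{g_i(s,x)>u(s)\}$ have the envelope
\[
\one\{|g_i(s,x)-u(s)|\le2k\beta\}\le2kK(g_i(s,x)-u(s)).
\]
Hence $\Lambda(S)\le2H(u(S))$. For $0<\lambda\le\sqrt{t/m}$, inequality \eqref{eq:mgf} in case (b) gives
\begin{equation}\label{eq:wmgf}
\E\big[e^{m\lambda|D(u(S))|}\one\{100m\lambda H(u(S))\le1\}\big]\le4e^{t/8}.
\end{equation}
Split $[0,1]$ into the random set $U_0$ where $H\le1/(100\sqrt{mt})$ and its complement $U_1$. On each part we use the elementary inequality $y\le a+e^{y-a}$.

\emph{The set $U_0$.} Integrate \eqref{eq:wmgf} over constant thresholds with $\lambda=\sqrt{t/m}$. By Markov's inequality, $\int_{U_0}e^{\sqrt{mt}|D|}\le4e^{9t/8}$ with probability at least $1-e^{-t}$. Taking $a=9t/8$ gives
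\[
\int_{U_0}|D|\le\frac{9t/8+4}{\sqrt{mt}}\le6\sqrt{t/m}.
\]

\emph{The set $U_1$.} Each $u\in U_1$ has $H(u)\in(r/2,r]$ for some $r=2^{-j}\le1$ with $r\ge\max\{\beta,1/(100\sqrt{mt})\}$. There are at most $2\ell$ such values of $r$. Let
\[
\phi(u)=e^{|D(u)|/(200H(u))}\one\{u\in U_1\}.
\]
Summing \eqref{eq:wmgf} over the parameters $\lambda=1/(100mr)$ gives $\E\phi(Q_p(S)+v)\le8\ell e^{t/8}$ for all $p,v$. The quantile representation of $\mu_1$ gives
\[
\int_0^1H(u)\phi(u)\dd u=\int_0^1\!\int_{-1}^1K(v)\,\phi(Q_p(S)+v)\dd v\dd p.
\]
By Markov's inequality, with probability at least $1-e^{-t}$ this integral is at most $2\beta\ell e^a$, where $a=9t/8+\log(8\ell)$. On that event,
\[
\frac1{200}\int_{U_1}|D|\le a\int_0^1H+e^{-a}\int_0^1H\phi\le2\beta\ell(a+1).
\]
Adding the two parts proves the theorem.\qed

\section{Proof of the Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} one term at a time, which suffices because a sum of at most three terms is at most three times the largest. We may assume $t\le n$, since the case $t=n$ already gives an error of constant order.

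Take $\cD=\emptyset$. A record is $x=(z,b)$, where $z$ is uniform on $[0,1)$ and independent of the label $b$. Records are therefore almost surely distinct. The model stores a score for each training point and one default score for all other points.

\subsection{The Sampling Term and the Population ATE}

Let $\delta=\frac14\sqrt{t/n}$, and let $b\sim\mathrm{Bernoulli}(1/2\pm\delta)$ under the target distribution $P_\pm$. Then
\[
\mathrm{KL}(P_+\|P_-)=2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2=t/n.
\]
For a fixed algorithm, the two laws $\P_\pm$ of the evidence have divergence at most $t$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{tsy} states that $\P_+(E)+\P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\P_+\|\P_-)}$ for every event $E$. So if a nonrandom target differs by $d$ between the two instances, every estimator errs by at least $d/2$ with probability at least $e^{-t}/4$ on one of them.

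First, give a training point the score $(z+b)/2$ and use the default score $0$. Both stability parameters vanish, and $\mu_1$ is nonrandom with density at most $2$. The target $\tau^\star_\ATE=\tau_\ATE$ differs by $\delta$ between $P_+$ and $P_-$, and $\tau^\star_\TPR(1/2)$ differs by $2\delta$. This gives the term $\sqrt{t/n}$ in all three items.

Next, let
\[
\gamma=\min\Big\{\max\{\alpha,\beta\},\frac1{8\sqrt{nt}}\Big\},\qquad W(S)=\sum_{(z,b)\in S}(b-\tfrac12),
\]
and let $\varphi(S)$ be $1/2+\gamma W(S)$ clipped to $[0,1]$. If $\alpha\ge\beta$, give training points the score $1$ and use the default $\varphi(S)$. Otherwise, give training points the score $\varphi(S)$ and use the default $0$. Both stability conditions hold.

In the first case $\tau_\ATE=1-\E[\varphi(S)\mid A_1=0]$, and in the second $\tau_\ATE=\E[\varphi(S)\mid A_1=1]$. Under either conditioning, $W$ is a sum of at most $n$ independent terms bounded by $1/2$ in absolute value. Under $P_\pm$,
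\[
\pm\E W\ge n\delta/4=\sqrt{nt}/16,\qquad\E W^2\le n/4+n^2\delta^2\le nt/2.
\]
Since $(|y|-1/2)_+\le y^2/2$, clipping changes the expectation by at most $\gamma^2nt/4\le\gamma\sqrt{nt}/32$. The two values of $\tau_\ATE$ thus differ by at least $\gamma\sqrt{nt}/16$. This completes the proof of (c).

\subsection{The Interference Terms}

We build two randomized algorithms that produce the same evidence but have different realized metrics. Fix $0<\gamma\le1/1600$ and an integer $1\le K\le\gamma^{-1/2}$. Let $b$ be uniform on $[N]$, where $N$ will be large. Divide $[0,1)$ into the blocks $[(k-1)/K,k/K)$, $k\in[K]$.

For each block $k$, both algorithms produce a vector $\sigma_k\in\{0,1\}^N$ and a number $\Gamma_k\ge0$. A training point $(z,b)$ with $z$ in block $k$ receives the score
\[
\tfrac12\big(z+h_k\sigma_k(b)\big),\qquad h_k=\min\{\gamma\Gamma_k,1/(2K)\}.
\]
The default score is $0$, so both algorithms are $0$-error stable.

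\emph{Algorithm 0} draws each $\Gamma_k\sim\mathrm{Exp}(1)$ and each entry of $\sigma_k$ from $\mathrm{Bernoulli}(e/(1+e))$, all independently and using only its seed. It is $0$-uniform training stable.

\emph{Algorithm 1} runs a Poisson implementation of the exponential mechanism \cite{mt,mtm}. Independently for each $k$, its seed contains the arrival times $T_{k,j}$ of a unit-rate Poisson process, with i.i.d.\ uniform marks $\sigma_{k,j}\in\{0,1\}^N$. It computes
\[
R_{k,j}(S)=\sum_{(z,b)\in S}\sigma_{k,j}(b)-\log T_{k,j}.
\]
It takes $\sigma_k$ to be the mark of the largest value, breaking ties by index, and $\Gamma_k$ to be the gap between the two largest values.

\emph{Stability.} Between fully adjacent datasets $S,S'$, each $R_{k,j}$ changes by at most $1$, so $\Gamma_k$ changes by at most $2$. If the maximizer changes from $j$ to $j'$, then
\[
\Gamma_k(S)+\Gamma_k(S')\le R_{k,j}(S)-R_{k,j'}(S)+R_{k,j'}(S')-R_{k,j}(S')\le2.
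\]
Whether or not it changes, $h_k\sigma_k(b)$ moves by at most $2\gamma$ for every $b$. So Algorithm 1 is $\gamma$-uniform training stable.

\emph{The realized metrics.} Let $X=(z,b)$ be the fresh record. In both algorithms, the shifts $h_k\sigma_k(b)$ computed from $S^{-I}\cup\{X\}$ lie in $[0,1/(2K)]$ and do not depend on $z$. Given $(I,b)$, at most two shifted blocks overlap at any point. Hence $\mu_1$ has density at most $4$.

Let $e_k$ be the average of the $k$th shift over $(I,b)$, and put $u_k=(k-1/2)/(2K)$. Only points of block $k$ can be shifted across its midpoint $2u_k$. Therefore
\begin{equation}\label{eq:targets}
\tau^\star_\TPR(u_k)=1-2u_k+e_k,\qquad\text{and}\qquad\tau^\star_\ATE=\tfrac14+\tfrac12e_1\quad\text{if }K=1.
\end{equation}
From now on $h_k$ and $\sigma_k$ are evaluated at $S$, and $\bar\sigma_k$ is the average entry of $\sigma_k$. For Algorithm 0 we have $e_k=h_k\bar\sigma_k$. For Algorithm 1, the stability estimate gives $|e_k-h_k\bar\sigma_k|\le2\gamma$.

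\emph{The law of Algorithm 1.} Fix $S$, and let $m_b$ be the number of members with label $b$. The times $e^{-R_{k,j}}$ carrying a given mark $\sigma$ form a Poisson process of rate $2^{-N}\exp(\sum_bm_b\sigma(b))$, independently over $\sigma$. Their superposition is a homogeneous Poisson process with i.i.d.\ marks independent of the times. So the entries $\sigma_k(b)$ are independent with laws $\mathrm{Bernoulli}(e^{m_b}/(1+e^{m_b}))$. The ratio of the first arrival time to the second is uniform on $(0,1)$, so $\Gamma_k\sim\mathrm{Exp}(1)$, independently of $\sigma_k$. Different blocks are independent.

\emph{Coupling.} Use the same records and assignment for both algorithms. Couple them so that the gaps $\Gamma_k$ agree and, independently of the gaps, the entries $\sigma_k(b)$ agree whenever $m_b=1$. Superscripts indicate the algorithm. Let $E$ be the event that the members have distinct labels and that $\bar\sigma_k^0-\bar\sigma_k^1\ge1/5$ for all $k$.

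The event $E$ is independent of the gaps. Since $e/(1+e)-1/2>1/5$, the law of large numbers gives $\P(E)\ge1/2$ for $N$ large enough. On $E$, the two algorithms produce identical evidence. Furthermore,
\[
\P\big(\max_k\Gamma_k\ge t+20+\log K\big)=1-(1-e^{-t-20}/K)^K\ge\tfrac12e^{-t-20}.
\]
Suppose both events occur, and let $k$ attain the maximum. Since $1/(2K)\ge\sqrt\gamma/2\ge20\gamma$, we have $h_k\ge20\gamma$. Hence
\begin{equation}\label{eq:sep}
e_k^0-e_k^1\ge\frac{h_k}5-2\gamma\ge\frac{h_k}{10}\ge\frac1{10}\min\Big\{\gamma(t+\log K),\frac1{2K}\Big\}.
\end{equation}
An estimator returns the same answer for both algorithms on this event. So, for one of the algorithms, it errs by at least half the resulting separation in \eqref{eq:targets} with probability at least $e^{-t-20}/8$. By averaging, some fixed seed achieves at least this probability, which gives a deterministic instance.

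For (a), take $K=1$ and $\gamma=\min\{\beta,1/1600\}$. Then \eqref{eq:sep} is at least $c\min\{1,\beta t\}$.

For (b), take $\gamma=\min\{r,1/1600\}$. The choice $K=1$ gives the term $\min\{1,rt\}$. The choice $K=\lfloor\gamma^{-1/2}\rfloor$ makes \eqref{eq:sep} at least $\gamma\log(1/\gamma)/40\ge cr\log(1/r)$. Finally, multiply all scores in the construction by $\beta/r$. This preserves the uniform distance between the two TPR curves, makes both algorithms $\beta$-uniform training stable, and bounds the density of $\mu_1$ by $4r/\beta$.\qed

\section{Proof in the Zero-Run Setting}\label{app:zero}

The proofs of the TPR bounds and of \eqref{eq:mean} involve only the members, so they apply unchanged. For the FPR, condition on the model and set $\phi_u(x)=\hat w(x)\one\{\smia(x,\theta)>u\}$. Then
\[
|\E_{\cP_0}\phi_u-\tau^\star_\FPR(u)|\le\Delta,\qquad\E_{\cP_0}\phi_u^2\le\E_{\cP_0}\hat w^2\le B(1+\Delta)\le2B.
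\]
Let $Z=\sup_u|\hat\tau^{\rm IPW}_\FPR(u)-\E_{\cP_0}\phi_u|$. By right continuity, the supremum may be taken over rational $u$. Symmetrize with independent signs $\epsilon_i$. Once the non-members are sorted by decreasing score, the sums $\sum_i\epsilon_i\phi_u(X_i)$ are partial sums of the variables $\epsilon_i\hat w(X_i)$. Doob's $L^2$ inequality therefore gives $\E Z\le4\sqrt{2B/n_0}$.

For a countable class of functions with values in $[0,B]$ and variances at most $\sigma^2$, Bousquet's inequality \cite{bousquet} implies that, with probability at least $1-e^{-t}$,
\[
Z\le2\E Z+\sqrt{\frac{2\sigma^2t}{n_0}}+\frac{4Bt}{3n_0}.
\]
Taking $\sigma^2=2B$ proves the FPR bound of Theorem~\ref{thm:zero}. Integrating it over $u\in[0,1]$ bounds the error of the weighted non-member mean by $\varepsilon_0'$. Together with \eqref{eq:mean}, this proves the ATE bound.\qed

\end{document}
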